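# THE LIMITS OF TRACTABLE ALLOCATION IN ORDINAL OPTIMIZATION WITH THE LOGISTIC MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the allocation of a sampling budget among $k$ Bernoulli systems whose means follow a logistic model with $d$ features. The relative efficiency of an allocation is the large deviations rate of its probability of false selection, divided by the best such rate. Ahn and Shin (2020) obtain a computable allocation from a Euclidean approximation of this rate. We determine, up to subpolynomial factors, how far its worst-case efficiency can be improved. Let $K$ be the reciprocal of the smallest variance. Unless P = NP, no polynomial-time rule guarantees an efficiency of order $k^{-1+\varepsilon}$, $d^{-1+\varepsilon}$, or $K^{-1+\varepsilon}$ for any $\varepsilon>0$, even when given the true parameter. The same holds for randomized rules unless NP ⊆ BPP. All three exponents are sharp: equal allocation achieves $1/k$, the Euclidean allocation achieves order $1/(K\log^2K)$, and a randomized rule achieves order $1/d$ in expectation.

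## 1 INTRODUCTION

In ordinal optimization, a decision maker divides a sampling budget among finitely many systems and then selects the one that appears to have the highest mean. Following Glynn and Juneja (2004), an allocation is commonly judged by the exponential rate at which its probability of false selection decays. When the systems share a parameter through known features, each sample is informative about many systems, and a good allocation can be far better than the equal one.

Ahn and Shin (2020) formulate this problem for the generalized linear model. They observe that maximizing the rate is a bi-level problem, too slow to solve repeatedly, and they maximize a quadratic *Euclidean approximation* instead. This raises the question of whether a better approximation, or a better solver, could recover most of the optimal rate at a reasonable cost.

We show that, in the worst case, it cannot for Bernoulli systems with the logistic link. Our main result (Theorem 1) is that, unless P = NP, no polynomial-time rule guarantees a fraction $k^{-1+\varepsilon}$ of the optimal rate. Equal allocation already guarantees $1/k$. The result holds when the parameter is known and all variances are at least $1/k$. We also prove the matching guarantees in Table 1. In particular, the Euclidean allocation has essentially the best dependence on $K$ that a tractable rule can have.

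*Table 1: Worst-case relative efficiency in the logistic model. The last column assumes P ≠ NP, or NP ⊄ BPP for randomized rules.*

| Parameter | Rule | Guarantee | Not tractable |
|---|---|---|---|
| Number of systems $k$ | Equal | $1/k$ | $\Omega(k^{-1+\varepsilon})$ |
| Inverse variance $K$ | Euclidean | $\Omega(1/(K\log^2K))$ | $\Omega(K^{-1+\varepsilon})$ |
| Dimension $d$ | Randomized reweighting | $\Omega(1/d)$ in expectation | $\Omega(d^{-1+\varepsilon})$ |

The difficulty arises because the large deviations cost of underestimating a small success probability is bounded. The rate function can therefore act as a count of nonzero coordinates in a vector from a subspace. Showing that this count is hard to evaluate would not be enough, since an allocation rule never reports a rate. We construct configurations in which every moderately efficient allocation reveals information about the solution of an exact cover problem.

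Existing impossibility results for fixed-budget selection are mainly statistical. Degenne (2023) and Goldberger (2026) identify settings in which no procedure matches the optimal static rate at every configuration. Li and Wan (2026) show that tracking the optimal allocation can prevent exponential decay altogether. These obstacles come from not knowing the configuration, whereas ours remains when it is known. For systems with features, Azizi et al. (2022) give fixed-budget error bounds, Jun et al. (2021) study the role of $K$ at fixed confidence, and Ahn et al. (2025) treat misspecification. We know of no published inapproximability result for the allocation problem of Ahn and Shin.

On the computational side, the closest work concerns sparse solutions of linear systems (Arora et al. 1997; Amaldi and Kann 1998). Recent polynomial-factor hardness proofs for lattices also use tables of polynomial evaluations, as we do; see Hair and Sahai (2026) and Gao (2026). Those results concern the value of a minimization problem, and we do not use them. We borrow the hashing argument of Kalev and Ta-Shma (2022), which builds on Kopparty (2015). We also use random masks in the manner of zero-knowledge proofs, and pruning as in Beigel et al. (1995) and Ogihara (1995).

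Section 2 sets up the problem, and Section 3 proves the guarantees. Section 4 proves the lower bound, and Section 5 discusses its scope.

## 2 PROBLEM FORMULATION

### 2.1 Model Preliminaries

A *configuration* consists of a feature matrix $\mathbf X=(\mathbf x_1,\dots,\mathbf x_k)\in\mathbb R^{d\times k}$ of rank $d$ and a parameter $\theta\in\mathbb R^d$. A sample $Y_i$ from system $i$ is Bernoulli with mean $g(\kappa_i)$, where $\kappa_i=\theta'\mathbf x_i$ and $g(z)=e^z/(1+e^z)$. System 1 is the best, with gap $\delta=\min_{j\ne1}(\kappa_1-\kappa_j)>0$. The variance of $Y_i$ is $\dot g(\kappa_i)$, and we define
$$K=\max_i 1/\dot g(\kappa_i)=\max_i\,(2+e^{\kappa_i}+e^{-\kappa_i}).$$
Thus $|\kappa_i|\le\log K$. In the regularity condition of Ahn and Shin, $K$ is the smallest admissible value of $\omega_{\max}^2$.

### 2.2 Large Deviations Preliminaries

The Kullback–Leibler divergence associated with shifting $\kappa_i$ by $t$ is
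$$D_i(t)=D_{\rm KL}\big(\mathrm{Ber}(g(\kappa_i+t))\,\|\,\mathrm{Ber}(g(\kappa_i))\big)=\int_0^t s\,\dot g(\kappa_i+s)\,ds.$$
Let $\mathcal F_j=\{u:(\theta+u)'(\mathbf x_1-\mathbf x_j)\le0\}$. Then $\mathcal F=\bigcup_{j\ne1}\mathcal F_j$ is the closure of the set of estimation errors that cause a false selection. For an allocation $\alpha$ in the simplex $\Delta^{k-1}$, the rate function and its Euclidean approximation are
$$\rho(\alpha)=\inf_{u\in\mathcal F}\sum_i\alpha_iD_i(u'\mathbf x_i),\qquad \rho^{\rm E}(\alpha)=\inf_{u\in\mathcal F}\frac12\sum_i\alpha_i\dot g(\kappa_i)(u'\mathbf x_i)^2.\tag{1}$$

These are the quantities given by equations (3) and (7) of Ahn and Shin (2020). Indeed, the rate of the maximum likelihood estimator at $\theta+u$ is minus the infimum of the convex function
$$\lambda\mapsto\sum_i\alpha_i\log\mathsf E\exp\{\lambda'\mathbf x_i(Y_i-g(\kappa_i+u'\mathbf x_i))\}.$$
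This function is stationary at $\lambda=u$, where it equals $-\sum_i\alpha_iD_i(u'\mathbf x_i)$. Both functions in (1) are concave and nondecreasing in $\alpha$.

The function $D_i$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$. Using $\dot g(\kappa_i)e^{-|s|}\le\dot g(\kappa_i+s)\le1/4$ and $e^a\ge1+a+a^2/2$ for $a\ge0$, we obtain
$$\frac{\dot g(\kappa_i)\,t^2}{2(1+|t|)^2}\le D_i(t)\le\frac{t^2}{8}.\tag{2}$$
Its limits at $\pm\infty$ are $\log(1+e^{\mp\kappa_i})$, so
$$D_i(t)\le e^{\kappa_i}\ \text{ for }t\le0,\qquad D_i(t)\le1+|\kappa_i|\ \text{ for all }t.\tag{3}$$

### 2.3 Tractable Allocation Rules

Let $\alpha^*$ and $\alpha^{\rm E}$ maximize $\rho$ and $\rho^{\rm E}$, respectively, and let $\rho^*=\rho(\alpha^*)$. The *relative efficiency* of $\alpha$ is $R(\alpha)=\rho(\alpha)/\rho^*$. The equal allocation satisfies $\alpha^{\rm eq}\ge\alpha^*/k$, so $R(\alpha^{\rm eq})\ge1/k$. Every $u\in\mathcal F$ has $|u'\mathbf x_i|\ge\delta/2$ for some $i$, and therefore
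$$\frac{\delta^2}{2kK(2+\delta)^2}\le\rho^*\le1+\max_i|\kappa_i|.\tag{4}$$

A *rule* receives a rational configuration, including the true $\theta$, and returns a rational allocation. It is *tractable* if its running time is polynomial in the input length and $\log K$.

**Notational convention.** Logarithms are natural. For a tuple $c$, we write $c_{-j}$ for the tuple with its $j$th entry removed. The field with $q$ elements is $\mathbb F_q$, and $f^{(a)}$ is the $a$th formal derivative of a polynomial $f$.

## 3 GUARANTEES FOR TRACTABLE ALLOCATIONS

We begin with a guarantee for the Euclidean allocation that does not depend on the features or the gaps.

**Proposition 1 (Efficiency of the Euclidean allocation)** For every configuration and every $\alpha\in\Delta^{k-1}$,
$$\frac{\rho^{\rm E}(\alpha)}{(1+5\log K)^2}\le\rho(\alpha)\le\frac K4\rho^{\rm E}(\alpha).$$
Consequently, $R(\alpha^{\rm E})\ge4/(K(1+5\log K)^2)$.

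*Proof of Proposition 1.* The upper bound follows from (2). For the lower bound, let $\ell=\log K$ and let $Q(u)$ be the quadratic form in (1). Fix $u\in\mathcal F$ and put $\bar u=u\min\{1,5\ell/\max_i|u'\mathbf x_i|\}$.

We claim that $Q(\bar u)\ge\rho^{\rm E}(\alpha)$. This is clear if $\bar u=u$. It also holds if $|\bar u'(\mathbf x_j-\mathbf x_1)|\ge2\ell$ for some $j$, because then $\bar u$ or $-\bar u$ lies in $\mathcal F_j$. In the remaining case, the numbers $\bar u'\mathbf x_i$ are within $4\ell$ of each other and one has modulus $5\ell$. Hence $|\bar u'\mathbf x_i|\ge\ell\ge|\kappa_i|$ for all $i$, so $Q(\bar u)\ge Q(-\theta)$. Since $-\theta\in\mathcal F$, the claim follows.

Monotonicity and (2) now give $\sum_i\alpha_iD_i(u'\mathbf x_i)\ge\sum_i\alpha_iD_i(\bar u'\mathbf x_i)\ge Q(\bar u)/(1+5\ell)^2$. The bound on $R$ follows from $\rho^{\rm E}(\alpha^{\rm E})\ge\rho^{\rm E}(\alpha^*)$. □

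Maximizing $\rho^{\rm E}$ within a constant factor is a tractable convex problem, and it loses only that factor in Proposition 1.

Theorem 1 of Ahn and Shin (2020) asserts that $R(\alpha^{\rm E})\to1$ as $\delta\to0$. We do not use it, because it can fail when another gap stays fixed.

**Example 1 (A small gap is not sufficient)** Let $\mathbf X$ be the $3\times3$ identity, $\theta=(4,4-\delta,0)'$, and $w=\dot g(4)$. At the allocation $((1-\delta)/2,(1-\delta)/2,\delta)$, both rates equal $(1+o(1))w\delta^2/8$. For every $\alpha$, the Euclidean rates of systems 2 and 3 satisfy
$$\rho_2^{\rm E}\le\min\{\alpha_1w\delta^2/2,\ (1+o(1))w\delta^2/8\},\qquad\rho_3^{\rm E}=\frac{8}{1/(\alpha_1w)+4/\alpha_3}.$$
Hence $\alpha_1^{\rm E}\ge1/4-o(1)$. Also $\rho_3^{\rm E}\le\rho_2^{\rm E}$ at $\alpha^{\rm E}$, since otherwise moving budget from system 3 to system 2 would increase $\rho^{\rm E}$. It follows that $2\alpha_3^{\rm E}\le(1+o(1))\rho^*$. As $\rho(\alpha^{\rm E})\le\alpha_3^{\rm E}D_3(4)\le\alpha_3^{\rm E}\log2$, we obtain $\limsup_{\delta\to0}R(\alpha^{\rm E})\le(\log2)/2<1$.

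When $d$ is much smaller than $K$, a better guarantee is available. The next rule adapts the sampling and reweighting method of Clarkson (1995). Its first step uses the sampling argument of Gärtner and Welzl (2001).

**Proposition 2 (A guarantee in terms of the dimension)** There is a tractable randomized rule with $\mathsf E[R(\alpha)]\ge1/(640(d+1))$.

*Proof of Proposition 2.* Fix a level $\lambda>0$. For $1\le i\le k$ and $1\le l\le8k$, choose a closed interval $J_{il}$ with rational or infinite endpoints such that
$$\{t:D_i(t)\le l\lambda\}\subseteq J_{il}\subseteq\{t:D_i(t)\le(l+1)\lambda\}.$$
Bisection finds these intervals in time polynomial in the input length, $\log K$, and $|\log\lambda|$. This is because $D_i$ is $(1+\log K)$-Lipschitz and approaches its limits exponentially fast for $|t|>\log K$. Let $n_i(u)$ count the indices $l$ for which the constraint $u'\mathbf x_i\in J_{il}$ is violated. Then
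$$\min\{8k,\ D_i(u'\mathbf x_i)/\lambda-2\}\le n_i(u)\le D_i(u'\mathbf x_i)/\lambda.\tag{5}$$

*Step 1.* We describe a randomized search at a given $\alpha$. Retain each constraint $e=(i,l)$ independently with probability $p_e=\min\{1,4(d+1)\alpha_i\}$. For each $j\ne1$, compute the point $\hat u$ of least norm in $\mathcal F_j$ that satisfies the retained constraints, if one exists. The search *succeeds* if some such point has $\sum_i\alpha_in_i(\hat u)\le1$.

Suppose that $\rho(\alpha)<\lambda/(16(d+1))$. By (5), there are $j$ and $u\in\mathcal F_j$ such that the probabilities of the constraints violated by $u$ sum to at most $1/4$. For this $j$, the point $\hat u$ exists with probability at least $3/4$.

Let $\mathcal V_e$ be the event that the problem with the retained constraints other than $e$ is feasible and its solution violates $e$. This event is independent of whether $e$ is retained. By Helly's theorem, at most $d+1$ retained constraints suffice to determine the solution or to certify infeasibility. Thus $\mathcal V_e$ occurs for at most $d+1$ retained $e$, and $\sum_ep_e\mathsf P(\mathcal V_e)\le d+1$.

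If $\hat u$ violates $e=(i,l)$, then $e$ was not retained, so $p_e=4(d+1)\alpha_i$ and $\mathcal V_e$ occurs. Hence $\mathsf E[\sum_i\alpha_in_i(\hat u);\ \hat u\text{ exists}]\le1/4$. By Markov's inequality, the search succeeds with probability at least $1/2$.

*Step 2.* Start with weights $\omega_i=1$ and search at $\alpha=\omega/\sum_i\omega_i$. After each success, multiply $\omega_i$ by $1+n_i(\hat u)/(8k)$ and search again.

Suppose that $\lambda\le\rho^*/10$, and let $\bar\alpha=(\alpha^*+\alpha^{\rm eq})/2$. Every $u\in\mathcal F$ has $\sum_i\bar\alpha_in_i(u)\ge4$: either some $n_i(u)=8k$, or (5) gives $\sum_i\alpha_i^*n_i(u)\ge8$. After $J$ successes,
$$\frac{2J}{8k}\le\sum_i\bar\alpha_i\log\omega_i\le\log\sum_i\omega_i\le\log k+\frac J{8k}.$$
Therefore $J\le8k\log k<8k^2$.

*Step 3.* Run Step 2 starting from $\lambda=1+\max_i|\kappa_i|$. After $8k^2$ successes, halve $\lambda$ and restart. Allow each search $J_0$ independent attempts, and return the current $\alpha$ as soon as all of them fail.

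By Step 2, the rule stops at a level $\lambda\ge\rho^*/20$. By (4), the number of searches is polynomially bounded. For a suitable polynomial $J_0$, Step 1 and a union bound show that the output has $\rho(\alpha)\ge\lambda/(16(d+1))$ with probability at least $1/2$. □

## 4 A LOWER BOUND FOR TRACTABLE ALLOCATIONS

We reduce from the following form of exact cover, which is NP-complete (Karp 1972). Given $a_1,\dots,a_N,b_0\in\{0,1\}^N$, decide whether $b_0$ is the sum of a subfamily of the $a_t$. The answer is unchanged modulo a prime $q>N$.

Fix an integer $r\ge3$, and put $n=N+r^2$ and $\tau=N+2r^2$. Let $q$ be the smallest prime above $(2r^3n(\tau+1)^r)^r$, and define
$$h=q^{(r-1)(r-2)},\qquad\beta=2rnq^{-1/r},\qquad\gamma=(r^2\beta)^{1/r}<\frac1{\tau+1}.\tag{6}$$
Since $r$ is fixed, $q$ and $h$ are polynomial in $N$.

### 4.1 Hashing Preliminaries

Let $V$ be the space of polynomials of degree less than $n$ in $\mathbb F_q[\zeta]$. For a *seed* $c\in\mathbb F_q$, define the linear map
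$$\phi_c(f)=(f(c),f^{(1)}(c),\dots,f^{(r-1)}(c)).$$
For $c\in\mathbb F_q^j$, let $\phi_c=(\phi_{c_1},\dots,\phi_{c_j})$. The next lemma is a variant of the result of Kalev and Ta-Shma (2022), proved by their method.

**Lemma 1 (Decoding a small set)** Let $j\ge1$ and let $A\subseteq V$ satisfy $|A|\le q^{j(r-2)}$. There is a $V$-valued map $\Psi$ such that each $f\in A$ satisfies $\Psi(c,\phi_c(f))=f$ for all but at most a fraction $j\beta$ of the seeds $c\in\mathbb F_q^j$.

*Proof of Lemma 1.* First let $j=1$. Put $\ell=\lceil q^{1-1/r}\rceil$, so that $r\ell n\le\beta q<q$. Consider polynomials $Q(Z_0,\dots,Z_{r-1})$ of degree less than $\ell$ in each variable. The polynomial $Q[f]=Q(f,\dots,f^{(r-1)})$ has degree less than $r\ell n$. Requiring $Q[f]=0$ for all $f\in A$ thus imposes fewer than $q^{r-1}\le\ell^r$ linear conditions, and there is a nonzero solution $Q_0$.

Obtain $Q_{i+1}$ by differentiating $Q_i$ with respect to the variable of largest index that occurs in it, and stop at a constant. Each $Q_i$ is nonzero, because all individual degrees are below the characteristic. For $f\in A$, let $i(f)$ be the first $i$ with $Q_{i+1}[f]\ne0$. Call $c$ *good* for $f$ if it is not a root of this polynomial. At most $\beta q$ seeds are not good for $f$.

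Suppose that $c$ is good for distinct $f,\tilde f\in A$ and that $\phi_c(f)=\phi_c(\tilde f)=\xi$. Both $i(f)$ and $i(\tilde f)$ equal the first $i$ with $Q_{i+1}(\xi)\ne0$. Let $Z_l$ be the variable of largest index in $Q_i$. Taking divided differences, we find polynomials $P_a$ such that
$$0=Q_i[f]-Q_i[\tilde f]=\sum_{a=0}^{l}P_a\cdot(f-\tilde f)^{(a)},\qquad P_l(c)=Q_{i+1}(\xi)\ne0.$$
The polynomial $f-\tilde f$ vanishes at $c$ to some order $v$ with $r\le v<q$. The term $a=l$ vanishes to order exactly $v-l$, while all other terms vanish to higher order. This is a contradiction. We may therefore let $\Psi(c,\xi)$ be the unique $f\in A$ with $\phi_c(f)=\xi$ for which $c$ is good, and $0$ if there is none.

For $j>1$, split $A$ into at most $q^{(j-1)(r-2)}$ parts of size at most $q^{r-2}$. Apply the decoder of each part to $(c_1,\phi_{c_1}(f))$. The resulting list has at most $q^{(j-1)(r-2)}$ members, and it contains $f$ except for a fraction $\beta$ of the $c_1$. Apply the induction hypothesis to this list and the remaining seeds. □

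### 4.2 A Linear System and Its Sparse Solutions

Identify $\mathbb F_q^N$ with the span of $\zeta^{r^2},\dots,\zeta^{n-1}$. Define sets of increments $S_1,\dots,S_\tau\subseteq V$ by
$$S_t=S_{N+r^2+t}=\mathbb F_q\,\zeta^{t-1}\quad(1\le t\le r^2),\qquad S_{r^2+t}=\{0,a_t\}\quad(1\le t\le N).$$
Let $\Gamma_0=\{0\}$ and $\Gamma_t=\Gamma_{t-1}+S_t$. A vector $b\in\mathbb F_q^N$ lies in $\Gamma_\tau$ exactly when it is the sum of a subfamily of the $a_t$. We then call $b$ *reachable*.

Let $\mathcal B\subseteq\mathbb F_q^N$ be a set of $h$ *targets*. Introduce real variables $y_b$ for $b\in\mathcal B$, and $w_{t,c}(\xi,s)$ for $1\le t\le\tau$, $c\in\mathbb F_q^r$, $\xi\in(\mathbb F_q^r)^r$, and $s\in S_t$. The latter represents a flow that leaves the hashed partial sum $\xi$ by the increment $s$. Define the *mass* $M=\sum_by_b$, and put
$$\nu_{0,c}(\xi)=M\,\mathbf 1\{\xi=0\},\qquad\nu_{t,c}(\xi)=\sum_{s}w_{t,c}(\xi-\phi_c(s),s).$$
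For all values of the free indices, impose
$$\sum_sw_{t,c}(\xi,s)=\nu_{t-1,c}(\xi),\qquad\nu_{\tau,c}(\xi)=\sum_{b:\,\phi_c(b)=\xi}y_b,\tag{7}$$
$$\sum_{\xi_j}w_{t,c}(\xi,s)=\sum_{\xi_j}w_{t,\tilde c}(\xi,s)\quad\text{whenever }c_{-j}=\tilde c_{-j}.\tag{8}$$
This is a homogeneous system of polynomial size with coefficients in $\{0,\pm1\}$.

**Lemma 2 (Sparse solutions reach a target)** Every nonnegative solution of (7)–(8) with mass one and at most $h$ nonzero entries has $y_b>0$ for some reachable $b$.

*Proof of Lemma 2.* By (7), each $w_{t,c}$ and each $\nu_{t,c}$ is a probability distribution. Let $\mathsf P_t$ be the law of $(c,\xi)$ when $c$ is uniform and $\xi\sim\nu_{t,c}$. We construct $V$-valued maps $\Psi_t$ such that the sets
$$G_t=\{(c,\xi):\text{some }f\in\Gamma_t\text{ has }\phi_c(f)=\xi\text{ and }\Psi_t(c_{-j},\xi_{-j})=f\text{ for all }j\}$$
satisfy $\mathsf P_t(G_t)\ge1-t\gamma$. For $t=0$, take $\Psi_0\equiv0$.

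*Step 1.* Given $\Psi_{t-1}$, we define $\Psi_t$. Draw $c$ uniformly and $(\xi,s)\sim w_{t,c}$. Then $(c,\xi)\sim\mathsf P_{t-1}$ and $(c,\xi+\phi_c(s))\sim\mathsf P_t$. For $1\le j\le r$, put
$$F_j=\Psi_{t-1}(c_{-j},\xi_{-j})+s,\qquad p_j(f,c)=\mathsf P(F_j=f\mid c).$$
By (8), $p_j(f,c)$ does not depend on $c_j$.

Let $A$ consist of the values that $F_1$ takes with positive probability and the targets with $y_b>0$. Each nonzero entry of the solution contributes at most one element, so $|A|\le h$. Let $\Psi_t$ be the decoder for $A$ given by Lemma 1 with $r-1$ seeds. For $f\in A$, the set
$$E_f=\{c:\Psi_t(c_{-j},\phi_{c_{-j}}(f))\ne f\text{ for some }j\}$$
has probability at most $r(r-1)\beta\le\gamma^r$.

*Step 2.* We bound the loss in one step. If $(c,\xi)\in G_{t-1}$, then all the $F_j$ equal one element $f\in\Gamma_t\cap A$, and $\phi_c(f)=\xi+\phi_c(s)$. The new pair lies in $G_t$ unless $c\in E_f$. Since $\mathsf P(F_1=\dots=F_r=f\mid c)\le\prod_jp_j(f,c)^{1/r}$, Hölder's inequality gives
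$$\mathsf P_{t-1}(G_{t-1})-\mathsf P_t(G_t)\le\sum_{f\in A}\mathsf E\Big[\mathbf 1_{E_f}(c)\prod_jp_j(f,c)^{\frac1r}\Big]\le\gamma\sum_{f\in A}\Big(\mathsf E\prod_jp_j(f,c)^{\frac1{r-1}}\Big)^{\frac{r-1}r}.$$

We now use the Loomis–Whitney inequality (see Finner 1992). It states that $\mathsf E\prod_jp_j^{1/(r-1)}\le\prod_j(\mathsf Ep_j)^{1/(r-1)}$ for nonnegative functions of $r$ independent variables, provided that each $p_j$ does not depend on the $j$th variable. The loss is therefore at most
$$\gamma\sum_f\prod_j\mathsf P(F_j=f)^{1/r}\le\frac\gamma r\sum_j\sum_f\mathsf P(F_j=f)\le\gamma.$$

*Step 3.* By (7), $\mathsf P_\tau$ is the law of $(c,\phi_c(b))$, where $b\sim y$ is independent of $c$. With probability at least $1-\tau\gamma-\gamma^r>0$, this pair lies in $G_\tau$ and $c\notin E_b$, where $E_b$ refers to $\Psi_\tau$. On this event $\Psi_\tau$ returns $b$, and the value it returns lies in $\Gamma_\tau$. □

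To control allocations, we need more than Lemma 2. We must be able to say where the solutions for a target place their flow without knowing how that target is reached. The first and last $r^2$ increments serve this purpose.

**Lemma 3 (Masked solutions)** From $a_1,\dots,a_N$ and $\mathcal B$ one can compute, in polynomial time, a subspace $\mathcal Z\subseteq\mathbb R^m$ and nonnegative rational vectors $U_b\in\mathbb R^m$, $b\in\mathcal B$, where $q^{r^2}\le m\le q^{r^2+r+2}-3$. The subspace is defined by equations with coefficients in $\{0,\pm1\}$, and $h$ of its coordinates are labeled by the targets. With $M(z)=\sum_{b\in\mathcal B}z_b$, the following hold.

(a) If $z\in\mathcal Z$ is nonnegative, has at most $h$ nonzero entries, and has $M(z)=1$, then $z_b>0$ for some reachable $b$.

(b) $\sum_bU_b(v)\le1$ for every coordinate $v$.

(c) For each reachable $b$, there is a random $z\in\mathcal Z\cap\{0,1\}^m$ with $M(z)=1$ and $\mathsf E[z]\le U_b$.

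*Proof of Lemma 3.* Take increments $s_t\in S_t$ with partial sums $f_t$, where $f_0=0$ and $f_\tau=b$. They define a solution of (7)–(8): set $y_b=1$ and $w_{t,c}(\phi_c(f_{t-1}),s_t)=1$ for all $t$ and $c$, and set the other variables to zero.

For reachable $b$, fix $N$ middle increments that sum to $b$. Draw a uniform polynomial $f^\circ$ of degree less than $r^2$. Add its monomials in the first $r^2$ steps and subtract them in the last $r^2$ steps.

In these outer steps, $(f_{t-1},s_t)$ is an explicit function of $(b,f^\circ)$. In a middle step, $f_{t-1}$ is $f^\circ$ plus a fixed polynomial. Now $\phi_c(f)$ depends only on $f$ modulo $\prod_j(\zeta-c_j)^r$, which has degree $r^2$. Hence $\phi_c(f^\circ)$ is uniform on $\phi_c(V)$, and so is $\phi_c(f_{t-1})$.

For every $b\in\mathcal B$, reachable or not, define a vector $W_b$ as follows.

- It equals $1$ at $y_b$ and $0$ at the other target variables.
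- At $w_{t,c}(\xi,s)$ in an outer step, it equals $\mathsf P(\phi_c(f_{t-1})=\xi,\ s_t=s)$, computed from the explicit function above.
- At $w_{t,c}(\xi,s)$ in a middle step, it equals $\mathsf P(\phi_c(f^\circ)=\xi)$.

These vectors can be computed by enumerating the $q^{r^2}$ masks. The entries of each sum to at most $1+2\tau q^r$. For reachable $b$, the mean of the random solution is at most $W_b$.

Replace each variable $v$ in (7)–(8) by a sum of $m_v=\max\{1,\lceil\sum_bW_b(v)\rceil\}$ copies, and let $\mathcal Z$ be the resulting solution space. Each $y_b$ has exactly one copy. Let $U_b$ equal $W_b(v)/m_v$ at each copy of $v$, which gives (b). Moving each unit entry of the random solution to a uniformly chosen copy gives (c). Merging copies and applying Lemma 2 gives (a). Finally,
$$q^{r^2}\le m\le h+\tau q^{r^2+r+1}+h(1+2\tau q^r)\le q^{r^2+r+2}-3.\qquad\square$$

### 4.3 The Hard Configurations

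We use $k=m+3$ systems: systems $1,2,3$ and one system for each coordinate $v$ of $\mathbb R^m$. Choose an integer $B$ with $h\le e^B\le9h$, and let $L=8B(m+1)!$. Let $\delta\in(0,1/k]$ be a rational number of polynomial length. To a parameter $(\theta_1,\theta_2,z)\in\mathbb R^2\times\mathcal Z$, assign the linear predictors
$$\tilde\kappa_1=\theta_1,\quad\tilde\kappa_2=\theta_1-\delta(\theta_2-M(z)),\quad\tilde\kappa_3=\theta_1-\theta_2,\quad\tilde\kappa_v=\theta_1-B\theta_2-Lz_v.\tag{9}$$
This map is injective. A rational basis of $\mathcal Z$ therefore turns it, in polynomial time, into a feature matrix of full rank.

The true parameter is $(0,1,0)$, so the true predictors are $0,-\delta,-1$, and $-B$. System 1 is the best, and $K\le9h+3\le k$. Define the *load* of a target $b$ under an allocation $\alpha$ by $\Lambda_b(\alpha)=\sum_v\alpha_vU_b(v)$.

**Proposition 3 (Efficient allocations reveal the target)** Suppose that $b$ is the only reachable target in $\mathcal B$. If $\Lambda_b(\alpha)\le1/h$, then $R(\alpha)\le2400\,k^{-1+8/r}$.

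*Proof of Proposition 3.* We call $\sum_i\alpha_iD_i(\tilde\kappa_i-\kappa_i)$ the *cost* of a parameter under $\alpha$.

*Step 1.* We show that $\rho(\alpha)\le2/h^2$. Take the random $z$ of Lemma 3(c). At the parameter $(0,1,z)$, system 2 ties with system 1, and systems 1 and 3 are unchanged. System 2 contributes at most $\delta^2/8$ to the cost by (2). System $v$ contributes at most $\alpha_ve^{-B}z_v$ by (3). Taking expectations and using $\delta\le1/h$,
$$\rho(\alpha)\le\delta^2/8+\Lambda_b(\alpha)/h\le2/h^2.$$

*Step 2.* To bound $\rho^*$ from below, give a share $1/4$ to each of the systems $1$, $3$, and $b$, and spread the last quarter equally over all systems. Suppose that, under this allocation, some parameter $(\theta_1,\theta_2,z)$ has cost below $1/(1200k)$ and has $\tilde\kappa_j\ge\tilde\kappa_1$ for some $j\ne1$. We show that $z$ is nearly sparse and nearly nonnegative.

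Systems 1 and 3 have variance at least $1/6$. By (2), shifting either predictor by $1/4$ or more would cost at least $1/1200$. Hence $|\theta_1|\le1/4$ and $1/2\le\theta_2\le3/2$. In particular, $\tilde\kappa_3<\tilde\kappa_1$.

If $\tilde\kappa_v\ge\tilde\kappa_1$ for a coordinate $v$, Pinsker's inequality bounds its divergence below by $2(g(-1/4)-g(-B))^2\ge1/4$. This would cost at least $1/(16k)$. Therefore $\tilde\kappa_v<\tilde\kappa_1$ for every $v$, and $j=2$. By (9),
$$Lz_v>-3B/2\ \text{ for all }v,\qquad M(z)\ge\theta_2\ge1/2.$$

Let $H=\{v:Lz_v>2B\}$. For $v\in H$, the shift $\tilde\kappa_v+B$ is at most $1/4+B/2-2B\le-1$. By (2), its divergence is at least $\dot g(-B)/8\ge1/(96h)$. Either $b\in H$ or $|H|\ge h$ would thus cost at least $1/(384k)$. Hence $b\notin H$ and $|H|<h$.

*Step 3.* We round $z$ to an exact sparse solution. Consider the linear program that minimizes $\eta\ge0$ over $(\bar z,\eta)$ subject to
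$$\bar z\in\mathcal Z,\qquad M(\bar z)=1,\qquad\bar z_v\ge-\eta\ \text{ for all }v,\qquad\bar z_v\le\eta\ \text{ for }v\notin H.$$
By Step 2, the point with $\bar z=z/M(z)$ and $\eta=4B/L=1/(2(m+1)!)$ is feasible. The feasible set contains no line, so the minimum is attained at a vertex. There are $m+1$ variables, and all data lie in $\{0,\pm1\}$. By Cramer's rule, the minimum is either zero or at least $1/(m+1)!$, so it is zero.

This gives a nonnegative element of $\mathcal Z$ with mass one and support in $H$, which contradicts Lemma 3(a). We conclude that $\rho^*\ge1/(1200k)$. Together with Step 1, this yields $R(\alpha)\le2400k/h^2$. The result follows because $k/h\le q^{4r}\le k^{4/r}$. □

**Theorem 1 (Limit of tractable allocation)** Fix $\varepsilon\in(0,1)$ and $C>0$. If a deterministic tractable rule has $R(\alpha)\ge Ck^{-1+\varepsilon}$ on all logistic configurations with $K\le k$, then P = NP. If a randomized tractable rule has $\mathsf E[R(\alpha)]\ge Ck^{-1+\varepsilon}$ on all such configurations, then NP ⊆ BPP. The same conclusions hold with $Cd^{-1+\varepsilon}$ or $CK^{-1+\varepsilon}$ in place of $Ck^{-1+\varepsilon}$.

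*Proof of Theorem 1.* The last assertion follows from the others because $d\le k$ and $K\le k$. Fix $r\ge16/\varepsilon$. Since $k\ge q^{r^2}$, we have $2400k^{-1+8/r}<(C/2)k^{-1+\varepsilon}$ for all sufficiently large $N$. Smaller instances can be solved by enumeration.

*Step 1.* Given $h$ targets, build the configuration (9), run the deterministic rule, and *discard* a target of least load. By Lemma 3(b), the loads sum to at most one, so the least is at most $1/h$. By Proposition 3, the discarded target cannot be the only reachable one. Thus, if there was a reachable target, one remains.

*Step 2.* We solve exact cover by maintaining a list $\mathcal L$, initially $\{b_0\}$. For $t=1,\dots,N$, do the following.

1. Replace $\mathcal L$ by $\mathcal L\cup(\mathcal L-a_t)$, and then replace $a_t$ by zero.
2. While $|\mathcal L|\ge h$, apply Step 1 to any $h$ members of $\mathcal L$, using the current vectors $a_1,\dots,a_N$.

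Both operations preserve whether $\mathcal L$ contains a target that is reachable from the current vectors. At the end all vectors are zero, so the answer is yes exactly when $0\in\mathcal L$. There are at most $Nh$ calls to the rule, each of polynomial size. Hence P = NP.

*Step 3.* For a randomized rule, replace each call by the average of $k^3$ independent outputs. The function $R$ is concave with values in $[0,1]$. By Hoeffding's inequality, the average has efficiency at least $(C/2)k^{-1+\varepsilon}$, except with probability at most $\exp(-C^2k/2)$. Every call has $k\ge q^{r^2}\ge Nh$, so the total probability of error tends to zero. Hence NP ⊆ BPP. □

We add three remarks. First, averaging the allocations of Propositions 1 and 2 gives an expected efficiency of order at least $1/\min\{d,K\}$, up to logarithmic factors. By Theorem 1, the exponent of $\min\{d,K\}$ is optimal unless NP ⊆ BPP.

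Second, a small gap does not make the problem easier. The proof works with $\delta=1/k$ and equally with $\delta=2^{-k}$.

Third, the theorem covers the objective $\mathsf E[R(\alpha_T(\pi))]$ of Ahn and Shin, where $\alpha_T(\pi)$ is the vector of sampling proportions of a dynamic policy $\pi$. Suppose that the budget $T$ and the running time of $\pi$ are polynomial in the input length. Given $\theta$, one can then simulate $\pi$ to exponentially small total variation error, which yields a tractable randomized rule.

## 5 CONCLUDING REMARKS

For the logistic model, and under standard complexity assumptions, we have determined the best worst-case efficiency exponent of a tractable rule in each of $k$, $d$, and $K$. No tractable replacement for the Euclidean approximation can improve its guarantee by a fixed power of $K$. The construction depends on the direction of the divergence in (1). With the arguments reversed, as in fixed-confidence lower bounds, the inner problem for each competitor is convex.

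The lower bound is a worst-case statement. Its configurations have growing $d$ and $K$, and their features are specified with polynomially many bits. It also concerns the relative efficiency of sampling proportions, which need not determine the error exponent of an adaptive procedure. Which natural classes of features admit better guarantees is a question for further work.
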